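# Functional Forms of Minimax Optimum Spoofing Attacks on Quantized Sensor Networks with Unidentified Attacked Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional parameter is estimated from $N$ identical sensors, each reporting $K$ independent quantized measurements, while an unknown fraction of at most $\varepsilon<1/2$ of the sensors is spoofed. Earlier work found the best attacks against a fusion center that is told which sensors are attacked. We remove this side information and determine which functional forms of attack maximize the local asymptotic minimax mean squared error. The model is analytic, and each attacked sensor has its own time-invariant attack parameter. The set of output distributions that the attack can reach includes the unattacked ones and does not depend on the desired parameter. We let $K\to\infty$, with $N$ at least a power of $K$ and $(\ln N)/K\to\lambda$.

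The largest attainable error equals the Cramér–Rao bound for $K\omega^2/\alpha^2$ unattacked sensors, where $\alpha=\arcsin\frac{\varepsilon}{1-\varepsilon}$ and $\omega\le1$ solves an explicit entropy equation. This error stops improving at $N=4^K$. We give a necessary and sufficient condition for a form to attain it. If $\lambda=0$, every form in the class does. If $\lambda\ge\ln4$, the form must reach every Hellinger great circle tangent to the model. In between, it must also reach a concentric ellipse whose size is fixed by $\lambda$. Consequently $2d+1$ attack parameters suffice for any number of quantization levels, while data injection in a scalar location model with two or more thresholds is optimum only when $\lambda=0$.

## I. Introduction

A spoofing attack changes the physical signal seen by a sensor before that signal is quantized. Zhang, Blum, Kaplan and Lu [1] asked which functional forms of such attacks are the most harmful. They measured harm by the Cramér–Rao bound (CRB) of a fusion center (FC) that knows which sensors are attacked. Against this FC, the most that an attack can do is to make the attacked data worthless. They noted that their attacks need not be optimum against an FC that lacks this knowledge [1, Sec. I-B]. This paper addresses that case, in which attacked data can also mislead.

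### A. System and Adversary Models

Each of $N$ sensors makes $K$ measurements, and all measurements are independent. At an unattacked sensor they have density $f(x|\theta)$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^d$. All sensors use one quantizer with regions $I^{(1)},\dots,I^{(R)}$. An unattacked output therefore has the probability mass function (pmf)

$$p_r(\theta)=\int_{I^{(r)}}f(x|\theta)\,dx ,\qquad r=1,\dots,R,$$

which is a point of the probability simplex $\Delta\subset\mathbb R^R$.

At most $\varepsilon N$ sensors are attacked, where $0<\varepsilon<1/2$ is fixed. The measurements of an attacked sensor $j$ have density $g(x|\theta,\xi^{(j)})$. The vector $\xi^{(j)}$ is constant in time and may differ between sensors. The FC knows $f$, the functional form $g$, the quantizer and $\varepsilon$. It does not know $\theta$, the attacked set or the $\xi^{(j)}$. No minimum distortion is required of an attack.

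The *reachable set* $\mathcal Q\subset\Delta$ of the form is the closure of the set of output pmfs obtained as $\xi$ varies. The following assumptions hold throughout.

**Assumption 1.** The functions $p_r$ are positive and real analytic. The single-measurement Fisher information matrix $J(\theta)=\sum_r\nabla p_r\nabla p_r^T/p_r$ is nonsingular.

**Assumption 2.** The set $\mathcal Q$ does not depend on $\theta$, and it contains $p(\theta)$ for every $\theta\in\Theta$.

**Assumption 3.** $K\to\infty$ and $N=N_K\ge K^\kappa$ for some $\kappa>0$. Moreover $(\ln N)/K\to\lambda\in[0,\infty]$.

Assumption 2 plays the role of the range condition in [1, Thm. 2]: a change of $\theta$ can be absorbed by the attack parameter. It holds for an unrestricted shift $\theta\mapsto\theta+\xi$, the main optimum attack of [1].

### B. Performance Metric

Fix $\theta_0\in\Theta$, a vector $c\ne0$ and a closed ball $U\subset\Theta$ centered at $\theta_0$. The minimax mean squared error for $c^T\theta$ is

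$$\mathcal R(\mathcal Q,U)=\inf_{\hat t}\ \sup_{\theta\in U}\ \sup_{\text{attacks}}\ \mathbb E\,(\hat t-c^T\theta)^2 .$$

The infimum is over all functions of the quantized data. The inner supremum is over attacked sets and attack parameters. By continuity, we may let the attacked pmfs range over all of $\mathcal Q$.

For $0\le\omega\le1$ put

$$H(\omega)=\tfrac{1+\omega}{2}\ln(1+\omega)+\tfrac{1-\omega}{2}\ln(1-\omega).$$

This function is convex and increases from $0$ to $\ln2$. For $\omega<1$ it equals $\omega y-\ln\cosh y$ at $y=\operatorname{artanh}\omega$. Define

$$\alpha=\arcsin\frac{\varepsilon}{1-\varepsilon},\qquad \omega_{N,K}=H^{-1}\Big(\min\Big\{\frac{\ln N}{2K},\ln 2\Big\}\Big),\qquad \Omega=K\omega_{N,K}. \tag{1}$$

Let $\omega_\lambda=\lim\omega_{N,K}$. Then $\Omega^2\sim K\ln N$ if $\lambda=0$, and $\Omega=K$ once $N\ge4^K$. The normalized local risks are

$$\underline{\mathcal E}(\mathcal Q)=\lim_{U\downarrow\theta_0}\liminf_{K\to\infty}\Omega^2\mathcal R(\mathcal Q,U),\qquad \overline{\mathcal E}(\mathcal Q)=\lim_{U\downarrow\theta_0}\limsup_{K\to\infty}\Omega^2\mathcal R(\mathcal Q,U).$$

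No form can do more harm than one that reaches all of $\Delta$.

**Definition 1.** A form is a *minimax optimum spoofing attack* (MOSA) if $\underline{\mathcal E}(\mathcal Q)=\overline{\mathcal E}(\Delta)$ for all $\theta_0$ and $c$.

### C. Summary of Results and Main Contributions

Under Assumptions 1–3, we prove that

$$\underline{\mathcal E}(\Delta)=\overline{\mathcal E}(\Delta)=\alpha^2\,c^TJ(\theta_0)^{-1}c ,$$

and we characterize the forms that attain this value. Each point and direction of the model determines a Hellinger great circle $\Gamma_1\subset\Delta$ and concentric ellipses $\Gamma_\rho$, defined in Section II.

| Growth of the network | $\Omega^2$ | A form is a MOSA if and only if $\mathcal Q$ contains |
|---|---|---|
| $\lambda=0$ | $\sim K\ln N$ | the model (automatic under Assumption 2) |
| $0<\lambda<\ln4$ | $\sim K^2\omega_\lambda^2$ | every $\Gamma_1$ and every $\Gamma_\rho$ with $\rho=\sqrt{1-\omega_\lambda^2}$ |
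| $\lambda\ge\ln4$ | $\sim K^2$ | every $\Gamma_1$ |

The characterization is rigid. If one point of one required curve is out of reach, the FC can lower its error by a constant factor for some $\theta_0$ and $c$.

### D. Related Work

Attack identification from quantized data is studied in [2], and limits on the estimable dimension in [3]. If corrupted sensors may send arbitrary blocks, one obtains the untrusted batch model of Qiao and Valiant [4], whose error floor has order $\varepsilon/\sqrt K$ for every $N$. Adversarial corruption combined with quantization is treated in [5]. In our model an attacked sensor still emits independent and identically distributed measurements, which allows a smaller error.

The closest statistical result is due to Kotekal and Gao [6]. For unquantized Gaussian observations, a fixed fraction of which have shifted means, they obtain a squared error of order $1/\ln N$. General noise is considered in [7]. Our lower bound shares their idea of matching two hypotheses on a band of frequencies. The scales $1/K$ and $1/\sqrt{K\ln N}$ also occur, up to constants, in learning binomial mixtures [8]. These works do not give the sharp constant above, the function $\omega_\lambda$, or a characterization of the optimum forms.

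We borrow several tools. Bounding a polynomial's derivative along an inscribed ellipse is due to Sarantopoulos [9]; see [10] for the simplex, and [11] for its relation to the sphere. Obtaining two-point bounds by $\chi^2$ duality follows [12], and building an estimator from pairwise tests follows Le Cam and Birgé [13]. Theorem 3 is motivated by Videnskii's inequality [14], which reflects the fact that a trigonometric polynomial bounded only on an arc can oscillate faster than its degree.

### E. Notation and Organization

Squares, square roots and products of vectors are taken entrywise. The product $u\cdot w=\sum_ru_rw_r$ is bilinear, also for complex vectors, and $\|w\|^2=\sum_r|w_r|^2$. We write $J_0=J(\theta_0)$ and $\|h\|_0^2=h^TJ_0h$. In the proofs we scale $c$ so that $c=J_0h_0$ with $\|h_0\|_0=1$. Then $c^TJ_0^{-1}c=c^Th_0=1$.

A *statistic* is a function $T$ of one sensor's outputs $u\in\{1,\dots,R\}^K$. Its polynomial

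$$F_T(z)=\sum_uT(u)\,z_{u_1}\cdots z_{u_K}$$

satisfies $F_T(q)=\mathbb E_qT$ for $q\in\Delta$. Positive constants $C,c_0,c_1,\dots$ do not depend on $K$.

Section II introduces the ellipses. Section III proves the lower bound, and Section IV constructs the estimators. Section V gives the characterization, and Section VI concludes.

## II. Illustrative Example of a Spoofing Attack

A *frame* is an orthonormal pair $a,b\in\mathbb R^R$ in which $a$ has positive entries. A point $\theta$ and a direction $h$ with $h^TJ(\theta)h=1$ give the frame

$$a=\sqrt{p(\theta)},\qquad b_r=h^T\nabla p_r(\theta)\big/\sqrt{p_r(\theta)}.$$

For any frame and $0\le\rho\le1$, define

$$\gamma(\psi,\rho)=\frac{a^2+b^2}{2}+\rho\Big(\frac{a^2-b^2}{2}\cos\psi+ab\sin\psi\Big). \tag{2}$$

Let $\Gamma_\rho(\theta,h)$ be the curve traced by (2) as $\psi$ runs over $\mathbb R$. For $\rho=1$,

$$\gamma(\psi,1)=\big(a\cos\tfrac\psi2+b\sin\tfrac\psi2\big)^2 .$$

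Thus $\Gamma_1$ is the image of a great circle of the sphere of square-root pmfs. At $\psi=0$ it passes through $p(\theta)$ with velocity $h^T\nabla p(\theta)$. The other curves are contractions of $\Gamma_1$ toward its center, so they also lie in $\Delta$.

They appear when $\psi$ is made complex. Since $|\cos\frac{\psi+iy}2|^2=\frac{\cosh y+\cos\psi}2$ and $|\sin\frac{\psi+iy}2|^2=\frac{\cosh y-\cos\psi}2$, expanding the square gives

$$|\gamma_r(\psi+iy,1)|=\cosh y\cdot\gamma_r\big(\psi,1/\cosh y\big). \tag{3}$$

An adversary who knows the quantization regions can generate these pmfs with the form

$$g(x|\xi)=\frac{\gamma_r(\psi,\rho)}{p_r(\theta')}\,f(x|\theta')\quad\text{for }x\in I^{(r)},\qquad \xi=(\theta',h,\psi,\rho), \tag{4}$$

where the frame is that of $(\theta',h)$. This attack replays the phenomenon at a false value $\theta'$ and reweights it by a quadratic function of the quantized score. It has $2d+1$ parameters.

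**Definition 2.** A reachable set is *$\lambda$-complete* if, for all $(\theta,h)$ as above, it contains

- $\Gamma_1(\theta,h)$, when $\lambda\ge\ln4$;
- $\Gamma_1(\theta,h)\cup\Gamma_\rho(\theta,h)$ with $\rho=\sqrt{1-\omega_\lambda^2}$, when $0<\lambda<\ln4$.

Every set satisfying Assumption 2 is $0$-complete.

## III. Guaranteed Degradation of the Estimation Performance

We use two classical facts.

- *Bernstein–Szegő inequality* [14]. A real trigonometric polynomial $P$ with frequencies at most $k$ satisfies $(P'/k)^2+P^2\le\|P\|_\infty^2$.
- *Akhiezer's theorem* [15]. Let $G$ be periodic, real on $\mathbb R$, and analytic with $|G|\le B$ in the strip $|\operatorname{Im}\Psi|\le y$. For each $k>0$ there is a real trigonometric polynomial, with the same period and frequencies at most $k$, within $(8/\pi)Be^{-ky}$ of $G$ on $\mathbb R$.

**Lemma 1.** *Let $G$ be as above, with $|G-\bar F|\le A$ on $\mathbb R$ for a constant $\bar F$. If $ky\ge1$, then, with an absolute constant $C_0$,*

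$$\big[(G'(0)/k)^2+(G(0)-\bar F)^2\big]^{1/2}\le A+C_0Be^{-ky}.$$

*Proof.* Let $P_i$ be the approximant for frequency $2^ik$, where $i\ge0$. Then

$$\|(P_{i+1}-P_i)'\|_\infty\le2^{i+1}k\,(16/\pi)Be^{-2^iky}.$$

Summing over $i$ shows that both $G-P_0$ and $(G-P_0)'/k$ are $O(Be^{-ky})$. Apply the Bernstein–Szegő inequality to $P_0-\bar F$, and then the triangle inequality in $\mathbb R^2$. ∎

**Theorem 1.** *Under Assumptions 1–3, if $\mathcal Q$ is $\lambda$-complete, then $\underline{\mathcal E}(\mathcal Q)\ge\alpha^2c^TJ_0^{-1}c$ for all $\theta_0$ and $c$.*

*Proof.* Fix $\eta>0$, and put $k=(1+\eta)\Omega$ and $\theta_t=\theta_0+th_0$. For a real statistic $T$, let

$$V(T)^2=\max_{q\in\mathcal Q}\mathbb E_qT^2,\qquad \phi(t)=F_T(p(\theta_t)).$$

Let $[\bar F-A,\bar F+A]$ be the smallest interval containing $F_T(\mathcal Q)$.

*Step 1: A differential inequality.* We find $\delta=\delta_K\ge0$, independent of $T$, such that $N\delta^2\to0$ and, for large $K$,

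$$(\phi'(t)/k)^2+(\phi(t)-\bar F)^2\le(A+\delta)^2\quad\text{whenever }V(T)\le1,\ \ 0\le t\le\pi/k. \tag{5}$$

For $\lambda>0$, let $\nu=(h_0^TJ(\theta_t)h_0)^{1/2}$, which tends to $1$ uniformly in these $t$. Put $G(\Psi)=F_T(\gamma(\Psi,1))$, using the frame of $(\theta_t,h_0/\nu)$. This is a trigonometric polynomial of degree at most $K$, with $G(0)=\phi(t)$ and $\nu G'(0)=\phi'(t)$. Since $\Gamma_1\subset\mathcal Q$, we have $|G-\bar F|\le A$ on $\mathbb R$.

If $\lambda\ge\ln4$, then $k/\nu\ge K$ eventually. The Bernstein–Szegő inequality gives (5) with $\delta=0$.

If $0<\lambda<\ln4$, take $y=\operatorname{artanh}\omega_\lambda$, so that $1/\cosh y=\rho$. By (3) and $\Gamma_\rho\subset\mathcal Q$,

$$|G(\psi\pm iy)|\le(\cosh y)^K\,\mathbb E_{\gamma(\psi,\rho)}|T|\le(\cosh y)^K .$$

The maximum principle extends this bound to the strip. Lemma 1 with frequency $k/\nu$ gives (5) with

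$$\delta=\exp\{-K[H(\omega_\lambda)+\eta\,\omega_\lambda y+o(1)]\}.$$

As $N=\exp\{K[2H(\omega_\lambda)+o(1)]\}$, we have $N\delta^2\to0$.

If $\lambda=0$, we use the model itself. Put

$$G(\Psi)=F_T\big(p(\theta_t+M^{-1}\sin(M\Psi)\,h_0)\big),\qquad y=\Omega/K\to0,$$

where $M$ is a large constant. Then $G$ is periodic, $G(0)=\phi(t)$, $G'(0)=\phi'(t)$, and $|G-\bar F|\le A$ on $\mathbb R$.

For $|\operatorname{Im}\Psi|\le y$, the argument of $p$ is $\theta'+iy'h_0$. Here $\theta'$ is real and within $O(1/M)$ of $\theta_0$, and $|y'|\le(1+o(1))y$. Write $z=p(\theta'+iy'h_0)$. The Cauchy–Schwarz inequality and a Taylor expansion give

$$|F_T(z)|^2\le\mathbb E_{p(\theta')}T^2\,\Big(\sum_r\frac{|z_r|^2}{p_r(\theta')}\Big)^K\le\big(1+y'^2h_0^TJ(\theta')h_0+O(y'^4)\big)^K .$$

The second derivatives of the $p_r$ drop out because they sum to zero. For $M$ large enough, we may thus take $B=e^{(1+\eta)Ky^2/2}$. Lemma 1 gives (5) with

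$$\delta=C_0e^{-(1+\eta)Ky^2/2}=N^{-(1+\eta+o(1))/2}.$$

*Step 2: Two close hypotheses.* Fix $0<\varepsilon'<\varepsilon$. Let $\alpha'=\arcsin\frac{\varepsilon'}{1-\varepsilon'}$ and $t_1=2\alpha'/k$. By (5), for every $A'>A+\delta$ the function $\arcsin((\phi-\bar F)/A')$ is $k$-Lipschitz. Hence $|\phi(0)-\phi(t_1)|\le2(A+\delta)\sin\alpha'$. By homogeneity, every $T$ satisfies

$$(1-\varepsilon')\big(\phi(0)-\phi(t_1)\big)-\varepsilon'\big(\max_{\mathcal Q}F_T-\min_{\mathcal Q}F_T\big)\le\delta V(T). \tag{6}$$

Write $P_0=p(\theta_0)^{\otimes K}$ and $P_1=p(\theta_{t_1})^{\otimes K}$. For a probability measure $\mu$ on $\mathcal Q$, write $P_\mu=\int q^{\otimes K}d\mu(q)$. For three such measures $\mu_0,\mu_1,\mu_2$, let

$$D=(1-\varepsilon')(P_0-P_1)+\varepsilon'(P_{\mu_0}-P_{\mu_1}),\qquad \Lambda=\sum_u\big(2T(u)D(u)-T(u)^2P_{\mu_2}(u)\big).$$

For each $T$, (6) shows that the minimum of $\Lambda$ over the measures is at most $2\delta V(T)-V(T)^2\le\delta^2$.

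The function $\Lambda$ is concave in $T$ and linear in $(D,P_{\mu_2})$, and this pair ranges over a compact convex set. By the minimax theorem [16], one choice of measures gives $\Lambda\le\delta^2$ for all $T$. Maximizing over $T$ yields

$$\sum_uD(u)^2/P_{\mu_2}(u)\le\delta^2,$$

where $D$ vanishes wherever $P_{\mu_2}$ does.

*Step 3: The risk.* Fix $0<\iota<\varepsilon-\varepsilon'$ and set

$$Q_i=(1-\iota)\big[(1-\varepsilon')P_i+\varepsilon'P_{\mu_i}\big]+\iota P_{\mu_2},\qquad i=0,1.$$

Then $\chi^2(Q_0\|Q_1)\le\delta^2/\iota=o(1/N)$. So the total variation distance between $Q_0^{\otimes N}$ and $Q_1^{\otimes N}$ tends to zero.

The law $Q_i^{\otimes N}$ arises by attacking each sensor independently with a fixed probability below $\varepsilon$. Conditioning on at most $\varepsilon N$ attacked sensors changes it by $o(1)$ in total variation. The conditioned laws are mixtures of admissible laws, and their values of $c^T\theta$ differ by $t_1$.

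Every estimate $\hat t$ satisfies $(\hat t-c^T\theta_0)^2+(\hat t-c^T\theta_{t_1})^2\ge t_1^2/2$. Integrating against the minimum of the two laws gives

$$\mathcal R(\mathcal Q,U)\ge(1-o(1))\,t_1^2/4=(1-o(1))\,\alpha'^2/k^2.$$

Let $\eta\downarrow0$ and $\varepsilon'\uparrow\varepsilon$. ∎

The two ellipses have different jobs. Attacks on $\Gamma_1$ cancel the low-frequency evidence about $\theta$. Attacks on $\Gamma_\rho$ raise the variance of any statistic that could read the remaining frequencies. When $N\ge4^K$, all $K$ frequencies are cancelled and the inner ellipse is no longer needed.

## IV. Parameter Estimation Without Attack Identification

### A. From Tests to an Estimator

Let $\mathcal N\subset U$ be a $K^{-2}$-net with $O(K^{2d})$ points. Let $\bar T$ denote the average of a statistic $T$ over the $N$ sensors.

We say that $T$ *separates* $\theta,\theta'\in\mathcal N$ if, under every admissible attack, the following holds except with probability $e_K$:

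- $\bar T>0$ when the true parameter is within $K^{-2}$ of $\theta$;
- $\bar T<0$ when it is within $K^{-2}$ of $\theta'$.

Here $e_K$ is common to all pairs and decays faster than every power of $K$.

**Lemma 2.** *If every pair in $\mathcal N$ with $c^T(\theta-\theta')>2s/\Omega$ is separated, then $\limsup\Omega^2\mathcal R(\mathcal Q,U)\le s^2$.*

*Proof.* Run all these tests, and retain the net points that win every test in which they take part. Report the midrange of $c^T\theta$ over the retained points, or $c^T\theta_0$ if there are none.

The retained values span at most $2s/\Omega$. The net point nearest to the truth is retained except with probability $O(K^{2d}e_K)$. Hence the risk is at most $(s/\Omega+O(K^{-2}))^2+O(K^{2d}e_K)$, and $\Omega\le K$. ∎

If the true parameter $\theta^*$ satisfies $F_T(p(\theta^*))\ge0$, then

$$\mathbb E\bar T\ge(1-\varepsilon)F_T(p(\theta^*))-\varepsilon\max_{\mathcal Q}|F_T| . \tag{7}$$

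The symmetric bound holds for the opposite sign. Since $(1-\varepsilon)\sin\alpha=\varepsilon$, we need polynomials that are essentially bounded by one on $\mathcal Q$ and exceed $\sin\alpha$ in magnitude, with opposite signs, at the two points.

For a pair $\theta\ne\theta'$, let $L$ be twice the angle between $\sqrt{p(\theta)}$ and $\sqrt{p(\theta')}$. Let $a$ and $b$ be their normalized sum and difference. The two points then lie at $\psi=\pm L/2$ on the circle $a\cos\frac\psi2+b\sin\frac\psi2$.

As $U$ shrinks, three facts hold uniformly over pairs, by Taylor's theorem:

- $L/\|\theta-\theta'\|_0\to1$;
- the frame $(a,b)$ approaches that of $\big(\theta_0,(\theta-\theta')/\|\theta-\theta'\|_0\big)$;
- all entries of $a$ stay above some $c_0>0$.

### B. Statistics from Polynomials on the Sphere

Given a frame and $w\in\mathbb C^R$, put

$$\zeta=(a+ib)\cdot w,\qquad \zeta'=(a-ib)\cdot w,\qquad S=w\cdot w .$$

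For $w=a\cos\frac\psi2+b\sin\frac\psi2$ we have $\zeta^2=\zeta/\zeta'=e^{i\psi}$.

**Lemma 3.** *Let $0<\omega\le1$ and $\|w\|=1$. Then*

$$|\zeta|^{2\omega}|S|^{1-\omega}\le e^{H(\omega)}.$$

*At any point of equality, $S=\zeta\zeta'$, $|\zeta|^2=1+\omega$ and $|\zeta'|^2=1-\omega$. If also $\omega<1$, then $|w_r|^2=\gamma_r(\psi,\sqrt{1-\omega^2})$ with $\psi=\arg(\zeta/\zeta')$.*

*Proof.* Let $w_\perp$ be the component of $w$ orthogonal to $a$ and $b$. Then $\frac12(|\zeta|^2+|\zeta'|^2)+\|w_\perp\|^2=1$, and

$$|S|\le|\zeta\zeta'|+\|w_\perp\|^2=1-\tfrac12(|\zeta|-|\zeta'|)^2 .$$

If $|\zeta|\le1$, the product is at most $1<e^{H(\omega)}$.

Otherwise $|\zeta|^2=1+v$ with $0<v\le1$. Then $|\zeta'|^2\le1-v$, and so $|S|\le\sqrt{1-v^2}$. The product is at most $(1+v)^{(1+\omega)/2}(1-v)^{(1-\omega)/2}$. This has its unique maximum $e^{H(\omega)}$ at $v=\omega$.

Equality forces $|\zeta'|^2=1-\omega$ and $w_\perp=0$. In that case $w=\frac12[\zeta(a-ib)+\zeta'(a+ib)]$, and expanding $|w_r|^2$ gives (2). ∎

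Let $W$ be a complex homogeneous polynomial of degree $2K$ on $\mathbb C^R$. The sum

$$\tfrac12\sum_{\sigma\in\{\pm1\}^R}W(\sigma w)$$

is a homogeneous polynomial of degree $K$ in $z=w^2$. It therefore equals $F_{T^c}(z)$ for a unique complex statistic $T^c$ that depends only on the counts $n=(n_1,\dots,n_R)$ of the output symbols. We call $T=\operatorname{Im}T^c$ the *statistic of $W$*.

**Lemma 4.** *The statistic $T$ of $W$ has the following properties.*

(a) *Let $q\in\Delta$ and $\min_ra_r\ge c_0$. If $|W(w)|\le|a\cdot w|^{2m}$ for all real $w$ with $w^2=q$, then $|F_T(q)-\operatorname{Im}W(\sqrt q)|\le2^R(1-c_0^2)^m$.*

(b) *$|T(n)|\le CK^R\max\{|W(w)|:|w_r|^2=n_r/K\text{ for all }r\}$.*

(c) *If $W=S^jW_1$ with $j\ge\eta K$, then $|T|\le C_\eta\max_{\|w\|=1}|W_1(w)|$.*

*Proof.* (a) The two constant sign vectors together contribute $W(\sqrt q)$. For any other $\sigma$, the vector $\sigma a$ has entries of both signs. Since $\sqrt q$ is a nonnegative unit vector, $|\sigma a\cdot\sqrt q|^2\le1-c_0^2$.

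(b) Put $\Pi(n)=K!\prod_r(n_r/K)^{n_r}/n_r!$. By Cauchy's formula, $\Pi(n)|T^c(n)|$ is at most the average of $|F_{T^c}|$ over the torus $z_r=(n_r/K)e^{i\varphi_r}$. Relabel the symbols so that $n_1$ is the largest count. Stirling's formula gives

$$\Pi(n)\ge C^{-1}\prod_{r>1}(1+n_r)^{-1/2},$$

which proves (b).

(c) On this torus $S=\sum_rz_r$. Since $n_1/K\ge1/R$,

$$|S|^2\le1-\frac2R\sum_{r>1}\frac{n_r}K\big(1-\cos(\varphi_r-\varphi_1)\big).$$

Hence $|S|^j\le\prod_{r>1}\exp\{-(\eta/R)\,n_r(1-\cos(\varphi_r-\varphi_1))\}$. The average of this product is at most $C_\eta\prod_{r>1}(1+n_r)^{-1/2}$, which cancels the lower bound on $\Pi(n)$. ∎

### C. Performance Under an Arbitrary Spoofing Attack

**Theorem 2.** *Under Assumptions 1–3, every form satisfies $\overline{\mathcal E}(\mathcal Q)\le\alpha^2c^TJ_0^{-1}c$ for all $\theta_0$ and $c$.*

*Proof.* Fix $0<\eta<1/15$ with $\alpha_1=(1+\eta)\alpha<\pi/2$. We show that, for small $U$ and large $K$,

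$$\text{every pair with }L\ge2(1+5\eta)\alpha/\Omega\text{ is separated.} \tag{8}$$

Use the frame of the pair, and let $T$ be the statistic of

$$W=\zeta^{2k}(a\cdot w)^{2m}S^{K-k-m},\qquad k=\lfloor2\alpha_1/L\rfloor,\quad m=\lceil\sqrt k\rceil .$$

The bound on $L$ gives $k\le(1-3\eta)\Omega$, so $W$ is a polynomial for large $K$. Shrinking $U$ makes $L$ uniformly small, and hence makes $k$ and $m$ uniformly large.

*Mean.* On the real unit sphere, $|W|\le|a\cdot w|^{2m}$ and $W$ is $O(K)$-Lipschitz. At the two points of the pair,

$$W=e^{\pm ikL/2}\cos^{2m}(L/4).$$

This is as close as desired to $e^{\pm i\alpha_1}$ when $L$ is small. Moving the parameter by $K^{-2}$ changes it by $O(1/K)$. Lemma 4(a) and (7) now show that $\mathbb E\bar T$ has the correct sign, with magnitude at least $\frac12[(1-\varepsilon)\sin\alpha_1-\varepsilon]>0$.

*Fluctuation.* Put $j=\lceil\eta K\rceil$ and $K'=K-j-m$. For large $K$ we have $K'\ge(1-2\eta)K$, so $k/K'\le(1-\eta)\omega_{N,K}$. Factor $S^j$ out of $W$, and use $|a\cdot w|\le1$ for $\|w\|=1$. Lemma 4(c), Lemma 3 and the convexity of $H$ give

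$$|T|\le C_\eta e^{K'H(k/K')}\le C_\eta e^{(1-\eta)KH(\omega_{N,K})}\le C_\eta N^{(1-\eta)/2}.$$

By Hoeffding's inequality, the sign of $\bar T$ is wrong with probability at most $\exp(-N^\eta/C)$. Since $N\ge K^\kappa$, this proves (8).

Finally, $c^T(\theta-\theta')\le\|\theta-\theta'\|_0$. For small $U$, (8) therefore covers all pairs with $c^T(\theta-\theta')>2(1+6\eta)\alpha/\Omega$. Apply Lemma 2 and let $\eta\downarrow0$. ∎

### D. Performance When a Point of an Ellipse Is Unreachable

The statistic just constructed is largest on two sets: its mean is limited on $\Gamma_1$ and its size on $\Gamma_\rho$. A gap in either set lets us perturb it so that it oscillates faster.

**Theorem 3.** *Under Assumptions 1–3, let $\lambda>0$, and suppose that the inclusion in Definition 2 fails at $(\theta_0,h_0)$. Then $\overline{\mathcal E}(\mathcal Q)<\alpha^2c^TJ_0^{-1}c$ for $c=J_0h_0$.*

*Proof.* Write $\omega=\omega_\lambda>0$ and $\rho=\sqrt{1-\omega^2}$. Since $\mathcal Q$ is closed, there is a proper closed arc $I$ of positive length for which one of the following holds.

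- *Outer case:* $\gamma(\psi,1)\notin\mathcal Q$ for all $\psi\in I$. Here $0\notin I$, by Assumption 2.
- *Inner case:* $\omega<1$, and $\gamma(\psi,\rho)\notin\mathcal Q$ for all $\psi\in I$.

The same holds for all frames in a compact neighborhood $\mathcal F$ of the frame of $(\theta_0,h_0)$. By compactness, the estimates below are uniform over $\mathcal F$.

*Step 1: A Laurent polynomial.* Let $X_1$ be the unit circle. Let $X_2$ be the circle of radius $\sqrt{(1+\omega)/(1-\omega)}$, or the point $\infty$ if $\omega=1$. Delete the points whose argument is interior to $I$, from $X_1$ in the outer case and from $X_2$ in the inner case.

Every component of the complement of $X_1\cup X_2$ in the Riemann sphere now contains $0$ or $\infty$. If $\omega=1$, this complement is connected and contains $0$. By Runge's theorem [17], a function holomorphic near $X_1\cup X_2$ can be uniformly approximated there by Laurent polynomials. If $\omega=1$, polynomials in $1/z$ suffice.

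Put $\chi=1-1/z$, which does not vanish on $X_2$. Choose such a polynomial $Y$, close to $z$ on $X_1$ and to $-(1+\chi)/\chi^2$ on $X_2$, so that $P=\chi+\chi^2Y$ satisfies

$$|Y-z|\le\tfrac14\ \text{ on }X_1,\qquad |P+1|\le\tfrac12\ \text{ on }X_2 .$$

Because $z-1=\chi+\chi^2z$, on $X_1$ we have $|P-(z-1)|\le|z-1|^2/4$. It follows that $\operatorname{Re}P\le-|z-1|^2/4$ and $|P|\le\frac32|z-1|$ there. Therefore $\beta=1+P/10$ satisfies

$$\beta(1)=1,\qquad\beta'(1)=\tfrac1{10},\qquad|\beta|\le1\ \text{ on }X_1,\qquad|\beta|\le0.95\ \text{ on }X_2 . \tag{9}$$

Let the exponents of $\beta$ lie between $-j_-$ and $j_+$, with $j_\pm\ge0$ and with $j_+=0$ if $\omega=1$.

*Step 2: The statistic and its mean.* Fix a small $\delta>0$. Put $m=\lceil\sqrt K\rceil$, $k=\lfloor\omega K\rfloor-m$ and $l=\lfloor\delta K\rfloor$. Let $T$ be the statistic of

$$W=\zeta^{2k}(a\cdot w)^{2m}\big[(\zeta\zeta')^{j_+}\beta(\zeta/\zeta')\big]^l\,S^{K-k-m-lj_+}. \tag{10}$$

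For small $\delta$ and large $K$, we have $2k>lj_-$ and the exponent of $S$ is nonnegative. That exponent is zero if $\omega=1$. So $W$ is a homogeneous polynomial of degree $2K$.

For a real unit vector $w$, write $\zeta=|\zeta|e^{i\psi/2}$, where $|\zeta|\le1$. Then

$$W=|\zeta|^{2k+2lj_+}(a\cdot w)^{2m}e^{ik\psi}\beta(e^{i\psi})^l. \tag{11}$$

Suppose that $w^2\in\mathcal Q$. If $e^{i\psi}\in X_1$, then $|W|\le|a\cdot w|^{2m}$ by (9). Otherwise we are in the outer case with $\psi\in I$. The equality $|\zeta|=1$ would give $w^2=\gamma(\psi,1)\notin\mathcal Q$, so compactness yields $|\zeta|\le1-c_1$. For small $\delta$,

$$(1-c_1)^{2k}\max_{|z|=1}|\beta(z)|^l\le1,$$

and again $|W|\le|a\cdot w|^{2m}$. By Lemma 4(a), uniformly on $\mathcal Q$,

$$F_T(q)=\operatorname{Im}W(\sqrt q)+o(1),\qquad |F_T(q)|\le1+o(1). \tag{12}$$

At points of the great circle with $\psi=O(1/K)$, (9) and (11) give

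$$W=\exp\{i(\omega+\delta/10)K\psi\}+o(1). \tag{13}$$

Also by (11), $W$ is $O(K)$-Lipschitz on the real sphere near $a$.

*Step 3: The variance.* Let $Z$ be the equality set of Lemma 3 in the complex unit sphere. Near $Z$, the function

$$\Upsilon=(\zeta\zeta'/S)^{j_+}\beta(\zeta/\zeta')$$

is continuous. For $\omega=1$ this holds because $\Upsilon$ is a polynomial in $\zeta'/\zeta$.

On $Z$ we have $\Upsilon=\beta(\zeta/\zeta')$. By Lemma 3 and (9), at each point of $Z$ either $|\Upsilon|\le0.95$, or we are in the inner case and the pmf $(|w_r|^2)_r$ lies in $\gamma(I,\rho)$.

Hence $Z$ has an open neighborhood $\mathcal O$, independent of $\delta$, on which $|\Upsilon|\le C$ and at each point of which

$$|\Upsilon|\le0.96\quad\text{or}\quad\operatorname{dist}_{\ell_1}\big((|w_r|^2)_r,\mathcal Q\big)\ge c_2 .$$

On $\mathcal O$, Lemma 3 gives

$$|W|\le|\zeta|^{2k}|S|^{K-k-m}|\Upsilon|^l\le e^{K(H(\omega)+o(1))}|\Upsilon|^l .$$

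Outside $\mathcal O$, we use $|\zeta|,|\zeta'|\le\sqrt2$ in (10) to obtain

$$|W|\le C^l|\zeta|^{2k-lj_-}|S|^{K-k-m-lj_+}.$$

As $K\to\infty$ and then $\delta\to0$, the $K$-th root of the right side converges uniformly to $|\zeta|^{2\omega}|S|^{1-\omega}$. The maximum of this limit outside $\mathcal O$ is strictly less than $e^{H(\omega)}$.

Combine these bounds with Lemma 4(b). For each small $\delta$ there is $c_3>0$ such that, for large $K$,

- $|T(n)|\le e^{K(H(\omega)-c_3)}$ if $n/K$ is at $\ell_1$ distance less than $c_2$ from $\mathcal Q$;
- $|T(n)|\le e^{K(H(\omega)+C\delta)}$ for all $n$.

Neither $C$ nor $c_2$ depends on $\delta$. Under any $q\in\mathcal Q$, Hoeffding's inequality and a union bound over subsets of symbols give

$$\Pr(\|n/K-q\|_1\ge c_2)\le2^Re^{-Kc_2^2/2}.$$

So, for small $\delta$, there is $c_4>0$ with $\max_{q\in\mathcal Q}\mathbb E_qT^2\le e^{2K(H(\omega)-c_4)}$. Since $N\ge e^{2K(H(\omega)-o(1))}$, every admissible attack satisfies

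$$\operatorname{Var}\bar T\le e^{-c_4K}\quad\text{for large }K. \tag{14}$$

*Step 4: The improved estimator.* Fix $\delta$ as above, small enough also that

$$\alpha_*=\alpha\Big(1+\frac{\delta}{10\omega}\Big)<\frac\pi2.$$

Choose $\eta>0$ so small that $\alpha_*(1\pm5\eta)\in(\alpha,\pi/2)$. Consider a pair with $c^T(\theta-\theta')>2(1-\eta)\alpha/\Omega$. If $L\ge2(1+5\eta)\alpha/\Omega$, the pair is separated by (8).

Otherwise, for small $U$, we have $L=2(1+v)\alpha/\Omega$ with $|v|\le5\eta$. Moreover,

$$\frac{h_0^TJ_0(\theta-\theta')}{\|\theta-\theta'\|_0}\ge\frac{1-\eta}{1+6\eta}.$$

If $\eta$ and $U$ are small enough, the direction of $\theta-\theta'$ is thus close to $h_0$, and the frame of the pair belongs to $\mathcal F$.

Use (10) for this frame. By (12) and (13), $F_T$ equals $\pm\sin(\alpha_*(1+v))+o(1)$ at parameters within $K^{-2}$ of the two points. By (7), $\mathbb E\bar T$ has the correct sign and is bounded away from zero. Chebyshev's inequality and (14) show that the pair is separated.

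Lemma 2 now gives $\overline{\mathcal E}(\mathcal Q)\le(1-\eta)^2\alpha^2$. ∎

## V. The Optimality of Spoofing Attacks

### A. Necessary and Sufficient Conditions

**Theorem 4.** *Under Assumptions 1–3,*

$$\underline{\mathcal E}(\Delta)=\overline{\mathcal E}(\Delta)=\alpha^2\,c^TJ(\theta_0)^{-1}c .$$

*A functional form is a MOSA if and only if its reachable set is $\lambda$-complete.*

*Proof.* The simplex is $\lambda$-complete, so the first claim follows from Theorems 1 and 2. The same two theorems give sufficiency. Theorem 3 gives necessity. ∎

**Corollary 1.** *Under Assumptions 1 and 2, a form is a MOSA for every growth sequence in Assumption 3 if and only if $\mathcal Q$ contains the convex hull of every $\Gamma_1(\theta,h)$. The form (4), with $2d+1$ parameters, has this property for every $R$. For a fixed $\lambda$, a parameter set of dimension $2d$ suffices.*

*Proof.* As $\lambda$ runs over $(0,\ln4)$, the radius $\rho$ runs over $(0,1)$, and $\mathcal Q$ is closed. For fixed $\lambda$, restrict $\rho$ in (4) to at most two values. ∎

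In [1, Thm. 1], a large attack dimension makes the joint Fisher information singular. For a single attacked sensor with identically distributed measurements, that condition asks for more than $R-1$ parameters. Corollary 1 shows that minimax optimality can be achieved with a dimension that does not grow with $R$. For a scalar parameter, the count $2d$ is generally the best possible.

**Corollary 2.** *Under Assumptions 1–3, let $\Theta$ be an interval and $\lambda>0$. Unless $\sqrt{p(\Theta)}$ lies in a two-dimensional linear subspace, the reachable set of every MOSA contains a two-dimensional surface.*

*Proof.* The derivative $a'(\theta)$ is a nonzero multiple of $b(\theta)$. If $b'\in\operatorname{span}(a,b)$ everywhere, this plane is constant. Otherwise $b'$ has a nonzero component normal to the plane at some $\theta$.

There the map $(\theta,\psi)\mapsto a\cos\frac\psi2+b\sin\frac\psi2$ has rank two for small $\psi\ne0$. Its values have positive entries, so squaring preserves the rank. By Theorem 4, the image lies in $\mathcal Q$. ∎

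We can also decide when the data-injection attack of [1] is optimum.

**Corollary 3.** *Let the measurements be $\theta$ plus noise with a positive real analytic density on $\mathbb R$, quantized by $R-1$ distinct thresholds. Let the attack add an arbitrary constant at each attacked sensor, and let Assumption 3 hold. If $R=2$, this attack is a MOSA for every $\lambda$. If $R\ge3$, it is a MOSA if and only if $\lambda=0$.*

*Proof.* Assumptions 1 and 2 hold. The reachable set consists of the curve $p(\mathbb R)$, whose points have positive entries, and the two vertices $e_1,e_R$. For $R=2$ this is all of $\Delta$.

Let $R\ge3$, and suppose that some $\Gamma_1$ lies in $\mathcal Q$. Each entry of $a\cos\frac\psi2+b\sin\frac\psi2$ vanishes for some $\psi$. The only point of $\mathcal Q$ with first entry zero is $e_R$, and the only one with last entry zero is $e_1$. Hence $\operatorname{span}(a,b)=\operatorname{span}(e_1,e_R)$, which contradicts $a_2>0$. Now apply Theorem 4. ∎

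### B. Discussion

If the attacked sensors are identified and discarded, the CRB is that of about $(1-\varepsilon)N$ sensors. Under a MOSA, Theorem 4 shows that the local minimax error is instead the CRB of

$$N_{\rm eff}=K\omega_{N,K}^2/\alpha^2$$

unattacked sensors. For $\lambda=0$ this is asymptotic to $(\ln N)/\alpha^2$, and it never exceeds $K/\alpha^2$. The model and the quantizer affect the error only through $J$.

The unrestricted parameter-shift attacks of [1] are therefore minimax optimum, including the constant, for all subexponential networks covered by Assumption 3. For exponentially large networks they are optimum only if they reach the required ellipses.

The results have several limits. They are local and asymptotic, and they assume identical sensors and time-invariant attack parameters. The supremum in the risk allows the attack parameters to depend on $\theta$ and on the quantizer. Likewise, the form (4) uses the quantization regions, which are hidden from the adversary in [1]. Finally, Theorem 3 proves a strict gap for a form that is not $\lambda$-complete, but does not determine the exact risk of that form.

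## VI. Conclusion

We characterized the functional forms of spoofing attacks that maximize the local asymptotic minimax error when the attacked sensors are unknown. The characterization covers analytic quantized models and forms whose reachable set contains the model and does not depend on the desired parameter. The maximal error is an explicit multiple of the inverse Fisher information, and it saturates at $4^K$ sensors. In subexponential networks, the ability to imitate an unattacked sensor is enough to attain it. In exponentially large networks, an attack attains it exactly when it can reach the Hellinger great circles tangent to the model and, below saturation, one further ellipse inside each of them.
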